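# Coupled Sensitivity Bounds in Feature-wise Lipschitz Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature-wise Lipschitz neural networks enforce region-wise sensitivity bounds by transforming the input of a network that is 1-Lipschitz in the $\ell_1$ norm. The transformation requires each bound to depend only on its own feature. We ask which dependencies between features can be handled by some transformation, of any output dimension, while giving up only a constant factor of the permitted sensitivity. The answer depends only on the dependency graph: a constant factor suffices exactly when every feature has at most one ancestor. The main step shows that the three-feature metrics $|dx_1|+h(x_1)|dx_2|+g(x_2)|dx_3|$ have unbounded $\ell_1$ distortion, although either dependency alone is harmless. Sufficiency uses the recent embedding theorem for planar graphs. When one feature rescales the bounds of all the others, we give a separate construction whose factor is independent of both the bounds and the number of features. Dependence on uncontrolled features incurs no further cost.

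## 1 Introduction

Prior knowledge about a system often limits how fast its output can respond to each input. Feature-wise Lipschitz Neural Networks (FLNN; Anonymous, 2026) enforce limits of the form $|\partial f/\partial x_i|\le L_i(x_i)$. They replace each $x_i$ by a primitive of $L_i$ and apply a network that is 1-Lipschitz in $\ell_1$. Every predictor then satisfies the limits, and every function satisfying them can be approximated.

The sensitivity to one feature, however, often depends on another. In the synthetic targets of that paper, for example, a factor $0.5+0.5v_1$ multiplies the response to three other features. Consider the requirements $|\partial f/\partial x_1|\le1$ and $|\partial f/\partial x_2|\le h(x_1)$. Replacing $x_2$ by $h(x_1)x_2$ can violate the first requirement. Replacing it by $(\min h)x_2$ is safe, but gives up a factor $\max h/\min h$ of the permitted sensitivity. A transformation that mixes features and has many outputs might do better.

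We determine when it does. A feature may influence many others, and two features may influence each other. If any feature is influenced by two others, even indirectly, the factor given up by the best transformation is unbounded.

## 2 Literature Review

Anil et al. (2019) proved universal approximation for norm-constrained GroupSort networks. Nolte et al. (2023) and Kinoshita & Toyoizumi (2024) impose constraints on selected inputs, and FLNN adds separate region-wise bounds. None of these lets the bound on one feature vary with another.

**Embeddings into $\ell_1$** Our question reduces to embedding a weighted path metric. Cheeger & Kleiner (2013) embed into $L^1$ every length space with a Lipschitz map to $\mathbb R$ such that the preimage of each interval $I$ has components of diameter $O(|I|)$. Sidiropoulos (2013) treats non-positively curved planar metrics. Both randomly deform monotone cuts one scale at a time, and Section 4.2 adapts this idea to $\ell_1$ fibres of any dimension. A preprint of OpenAI (2026) embeds all planar graphs with constant distortion, which covers any two features. Applied to one feature that rescales $d-1$ others, it gives a bound of order $d$.

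**Obstructions** Differentiating an embedding to obtain monotone cuts is due to Cheeger & Kleiner (2010) and Lee & Raghavendra (2010). Lee & Sidiropoulos (2011) proved that their diamondfolds, built from glued squares, have unbounded distortion. Lemma 3 is a qualitative form of their obstruction and is included for completeness. It needs a weight that varies in two directions. In our main example every weight is a function of one variable, and a different argument is required. Table 1 summarizes the comparison.

Table 1: Worst-case factor of sensitivity given up by the best transformation.

| Dependencies | From earlier work | This paper |
|---|---|---|
| None | 1 | |
| Two features, arbitrary | bounded | |
| One feature rescales all others | $O(d)$ | at most 326 |
| Collider $1\to3\leftarrow2$ | diamondfold obstruction | unbounded |
| Chain $1\to2\to3$ | no result known to us | unbounded |
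| Arbitrary graph | no result known to us | bounded cases classified |

## 3 Preliminaries

**Backbones** A *backbone* is an FLNN with $N$ controlled inputs and unit bounds. By Lemma 1 and Theorem 2 of Anonymous (2026), backbones are 1-Lipschitz in $\ell_1$ in their controlled inputs. On compact product domains, they uniformly approximate every continuous function with this property. Uncontrolled inputs are omitted until Section 4.4.

**Distortion** A metric $\rho$ embeds with distortion $D$ if some map into $\ell_1$ has distances between $\rho/D$ and $\rho$. For finite sets, $\ell_1$ may be replaced by $L^1$ (Deza & Laurent, 1997). The planar embedding theorem (OpenAI, 2026, Theorem 1.1) gives a constant $C_{\rm pl}$ such that the path metric of every finite connected planar graph with positive edge lengths embeds with distortion $C_{\rm pl}$.

**Problem Setup** Let $\mathcal X=[0,1]^d$. A *specification* $L=(L_1,\dots,L_d)$ consists of continuous functions $L_i:\mathcal X\to(0,\infty)$. A segment parallel to axis $i$ costs the integral of $L_i$ along it. Let $d_L$ be the infimal cost of axis-parallel polygonal paths, and let $\mathcal F_L$ be the class of 1-Lipschitz functions for $d_L$. A $C^1$ function lies in $\mathcal F_L$ exactly when $|\partial f/\partial x_i|\le L_i$ for all $i$.

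A transformation $\Phi:\mathcal X\to\mathbb R^N$ *enforces $L$ with slack $D$* if

1. $F\circ\Phi\in\mathcal F_L$ for every backbone $F$, and
2. every function in $\mathcal F_{L/D}$ is a uniform limit of such predictors.

Let $c(L)$ be the infimal slack over all $N$ and $\Phi$.

Let $G$ be a directed graph on $[d]=\{1,\dots,d\}$ without loops. We say that $L$ *follows* $G$ if each $L_i$ depends only on $x_i$ and on those $x_j$ with $j\to i$. Let $c(G)$ be the supremum of $c(L)$ over such specifications. An *ancestor* of $i$ is a vertex $j\ne i$ with a directed path to $i$.

## 4 Methodology

We first express slack geometrically, then construct a transformation for one driving feature, and finally classify all graphs. Proofs are in Appendix B.

### 4.1 Coupled Control through Input Transformation

**Lemma 1** (Slack and Distortion)**.** *(a) $\Phi$ enforces $L$ with slack $D$ if and only if*
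$$d_L(\mathbf x,\mathbf x')/D\le\|\Phi(\mathbf x)-\Phi(\mathbf x')\|_1\le d_L(\mathbf x,\mathbf x')\qquad\forall\,\mathbf x,\mathbf x'.\tag{1}$$
*(b) If every finite subset of $(\mathcal X,d_L)$ embeds with distortion $D$, then $c(L)\le D+1$.*

Part (b) lets us construct random features first and pass to finitely many outputs afterwards.

### 4.2 Proposed Transformation

Suppose that, for continuous positive functions $\lambda_i$ and $h_i$,
$$L_1=\lambda_1(x_1),\qquad L_i=\lambda_i(x_i)\,h_i(x_1)\quad(i\ge2).\tag{2}$$
The FLNN coordinates $t=\int_0^{x_1}\lambda_1$ and $y_i=\int_0^{x_i}\lambda_i$ turn the cost into $|dt|+\sum_ih_i(t)|dy_i|$. Here $t$ ranges over an interval $I$, and we regard $h_i$ as a function of $t$, extended by its endpoint values. Put
$$m_i(t,r)=\min_{|s-t|\le r}h_i(s),\qquad m_i^*=\min h_i .$$
Fix scales $r_k=2^kr_0$ for $0\le k\le n$, with $r_0>0$ and $r_n\ge|I|$.

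**Random signs** For each $k$ and each $j\in\mathbb Z$, take a fair sign $\sigma_{k,j}$ and Poisson counting processes $\Pi_{k,j,i}$, all independent, with rates
$$\alpha_{k,j,i}=\frac{m_i(jr_k,\frac52r_k)-m_i(jr_k,\frac{19}2r_k)}{4r_k}.$$
Set $\xi_{k,j}(\mathbf y)=\sigma_{k,j}\prod_i(-1)^{\Pi_{k,j,i}(y_i)}$. The rate measures how much cheaper $y_i$ becomes when $t$ may travel one scale further.

**Monotone updates** Starting from $u_0=t$, define
$$u_{k+1}=u_k+\frac{r_k}2\sum_j\big(1-|u_k/r_k-j|\big)_+\,\xi_{k,j}(\mathbf y).\tag{3}$$
Each update is nondecreasing in $u_k$ and preserves the mean. The expected sensitivity to $t$ therefore does not accumulate across scales. The transformation is $\Psi=(u_{n+1},(m_i^*y_i)_{i\ge2})$, with distance
$$\|\Psi(\mathbf x)-\Psi(\mathbf x')\|=\mathbb E|u_{n+1}-u'_{n+1}|+\sum_im_i^*|y_i-y_i'|.$$

### 4.3 Theoretical Guarantees

#### 4.3.1 One Driving Feature

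**Lemma 2** (Distance Preservation)**.** *Under (2),*
$$\frac{d_L(\mathbf x,\mathbf x')-16r_0}{325}\le\|\Psi(\mathbf x)-\Psi(\mathbf x')\|\le d_L(\mathbf x,\mathbf x').$$

**Theorem 1** (Dimension-free Slack)**.** *Every specification of the form (2), in every dimension, has $c(L)\le326$.*

#### 4.3.2 Classification of Dependency Graphs

Two patterns obstruct bounded slack. The first is a feature with two parents.

**Lemma 3** (Collider Obstruction)**.** *The specifications $(1,1,g(x_1,x_2))$ have unbounded $c(L)$.*

The second is the *chain* $(1,h(x_1),g(x_2))$. We study it in a limit where $x_3$ splits into one coordinate for each dyadic scale of $x_2$.

Let $B_k=2^{-k}\mathbb Z\cap[0,1]$ and $B=\bigcup_{k\ge0}B_k$. The *level* of $x\in B$ is the least $k$ with $x\in B_k$. Let $\mathcal Z$ be the space of finitely supported real sequences, with basis $e_1,e_2,\dots$. A pseudometric has *cut type* if its finite restrictions are realized by $\ell_1$ distances.

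Fix $D\ge1$. A *profile* is any function $h:[0,1]\to[1,\infty)$. An *$(h,\kappa)$-model* is a cut-type pseudometric $\rho$ on $[0,1]\times B\times\mathcal Z$ that is invariant under translations of $\mathcal Z$ and satisfies the following conditions. We write $\rho_k(t,x;s)=\rho((t,x,z),(t,x,z+se_k))$.

- **(M1)** $\rho((t,x,z),(t',x,z))\le D|t-t'|$.
- **(M2)** $\rho((t,x,z),(t,x',z))\le Dh(t)|x-x'|$.
- **(M3)** $\rho_k(t,x;s)=0$ if $x$ has level less than $k$, and $\rho_k(t,x;s)\le\kappa|s|$ if $x$ has level $k$.
- **(M4)** $\rho_k(t,x;s)\ge s$ if $x$ has level $k$, $s>0$, $(t-s,t+s)\subset[0,1]$, and $h\ge2^ks$ on this open interval.

A finite sequence of points is *straight* if its consecutive distances sum to the distance between its endpoints. A model is *straight* if every sequence with increasing $t$ and fixed $(x,z)$ is straight.

**Lemma 4** (Models from Transformations)**.** *If $c(L)<D$ for every chain, then every profile $h$ has an $(h,D)$-model.*

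**Lemma 5** (Straightening)**.** *If every profile $h$ has an $(h,\kappa)$-model, then every profile has a straight one.*

**Lemma 6** (Sensitivity Reduction)**.** *If every profile $h$ has a straight $(h,\kappa)$-model, then every profile $h$ has an $(h,\kappa-\frac12)$-model.*

Lemma 6 is the main step. Where $h$ is small, an embedding must oscillate rapidly in $z$. If this happens for all $t$ in a Cantor set of dimension close to one, the oscillations persist across some gap of the set. Inside the gap we make $h$ large, so that the oscillations use sensitivity without separating points at the relevant scale. Zooming into the gap removes them and lowers $\kappa$. Since $\kappa$ cannot decrease forever, chains have unbounded slack.

**Theorem 2** (Classification)**.** *$c(G)<\infty$ if and only if every vertex of $G$ has at most one ancestor. In that case $c(G)\le3\max\{1,\Delta\}\,C_{\rm pl}+1$, where $\Delta$ is the largest out-degree. Otherwise $c(L)$ is unbounded even among specifications in which no $L_i$ depends on $x_i$.*

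Only the upper bound uses the planar embedding theorem. For acyclic graphs whose components carry bounds of the form (2), Theorem 1 can replace it.

### 4.4 Extension to Uncontrolled Features

Let the bounds $L_i(\mathbf x,\mathbf v)>0$ be jointly continuous in $\mathbf x$ and in uncontrolled features $\mathbf v$ from a compact domain.

**Corollary 1** (Uncontrolled Dependence)**.** *If $D>\sup_{\mathbf v}c(L(\cdot,\mathbf v))$, there is a continuous $\Phi(\mathbf x,\mathbf v)\in\mathbb R^N$ such that $F(\Phi(\mathbf x,\mathbf v),\mathbf v)$ satisfies the bounds $L$ for every backbone $F$. These predictors uniformly approximate every continuous function satisfying the bounds $L/D$.*

Only dependencies among controlled features therefore enter the graph.

## 5 Examples

Let temperature rescale the bounds on any number of exposure times. Theorem 1 gives slack at most 326 even if the rates span many orders of magnitude. Now let temperature affect the bound on pressure, and pressure the bound on one exposure time. By Theorem 2, no uniform guarantee exists for this pattern. Leaving temperature or pressure uncontrolled restores one, by Corollary 1.

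Multiplying the bounds by factors close to one changes $c(L)$ by a factor close to one, so the counterexamples can be smooth. Riemannian distance with the same weights is within a factor $\sqrt3$ of $d_L$. Hence the smooth metrics $dx^2+h(x)^2dy^2+g(y)^2dz^2$ on the cube have unbounded $L^1$ distortion.

## 6 Conclusion

An input transformation enforces coupled bounds with uniformly bounded slack exactly when no controlled feature has two ancestors. The distortion lower bounds also hold in $\ell_p$ for $1\le p\le2$, whose finite subsets embed isometrically in $\ell_1$. They do not apply to $\ell_\infty$, which contains every finite metric. Our results concern expressivity: we do not bound the number of outputs or optimize the constant 326, and the chain argument gives no rate of growth.

## A Notation

| Symbol | Description |
|---|---|
| $d_L,\ \mathcal F_L$ | Path metric and function class of a specification |
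| $c(L),\ c(G)$ | Optimal slack, and its supremum over a graph |
| $B_k,\ B,\ \mathcal Z$ | Dyadic grid, dyadic points, finitely supported sequences |
| $\rho_k(t,x;s)$ | Length of the step $se_k$ at $(t,x)$ |
| $\phi_T$ | Increasing affine map of $[0,1]$ onto an interval $T$ |
| $\rho^{T,X}$ | Zoom of a model, defined in B.1 |

## B Proofs

### B.1 Cuts, Limits, and Zooms

**Cuts** On a finite set, a cut-type pseudometric has the form $\rho(p,q)=\sum_f\mu_f|f(p)-f(q)|$, with $\{0,1\}$-valued *cuts* $f$ and weights $\mu_f>0$ (Deza & Laurent, 1997). None of these cuts separates points at distance zero. Each changes value at most once along a straight sequence, since the triangle inequality must be an equality for every cut.

**Limits** Cut type is preserved by pullbacks, positive combinations, and pointwise limits. A *limit* will mean a pointwise limit along a subnet, which exists for uniformly bounded families by Tychonoff's theorem. Passing through the points $(0,0,z)$ shows that (M1), (M3), and (M2) at $t=0$ bound all distances by $2D(1+h(0))$. By the Markov–Kakutani theorem, a nonempty compact convex set of pseudometrics that is preserved by translations of $\mathcal Z$ contains an invariant element.

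**Splitting one coordinate** In $[0,1]$ or $[0,1]^2$, let $E_k$ be the set of points with some coordinate in $B_k$. For $K\ge1$, put $\Gamma=2^{K+1}$ and
$$g_K(x)=\min_{0\le k\le K}\big(\Gamma^k+\Gamma^{K+1}\operatorname{dist}_{\ell_1}(x,E_k)\big),\qquad\zeta_K(z)=\tfrac12+\sum_k\Gamma^{-k}z_k .$$
We clip $\zeta_K$ to $[0,1]$, which has no effect for fixed $z$ and large $K$. For $k\le K$, we have $g_K\le\Gamma^k$ on $E_k$. For $1\le k\le K$, we have $g_K\ge\Gamma^k$ at distance at least $2^{-k-1}$ from $E_{k-1}$. If $x_3=\zeta_K(z)$ has bound $g_K$, then for large $K$:

$(*)$ The step $se_k$ costs at most $|s|$ over $E_k$ and at most $|s|/\Gamma$ over $E_{k-1}$. It costs at least $|s|$ along any path that stays at distance at least $2^{-k-1}$ from $E_{k-1}$.

**Zooms** For a closed interval $T\subset[0,1]$ and a dyadic interval $X$ of length $2^{-n}$, let $\rho^{T,X}$ be $|T|^{-1}$ times the pullback of $\rho$ under
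$$(t,x,z)\mapsto\Big(\phi_T(t),\ \phi_X(x),\ |T|\sum_kz_ke_{k+n}\Big).$$
The map $\phi_X$ sends $B_0$ into $B_n$ and level $k\ge1$ to level $k+n$. By substitution, a zoom of an $(h,\kappa)$-model satisfies (M1)–(M4) with the same $\kappa$ and with $h$ replaced by $(|X|/|T|)\,h\circ\phi_T$. Zooms preserve invariance and straightness. Raising the profile at $t=0$ or $t=1$ preserves all four conditions.

### B.2 Proofs of Theorems

#### B.2.1 Proof of Theorem 1

Let $r_0\to0$ in Lemma 2. Every finite subset then embeds with distortion arbitrarily close to 325, and Lemma 1(b) applies. □

#### B.2.2 Proof of Theorem 2

**Necessity** Suppose that $c(L)<D$ for all chains. Lemma 4, followed by repeated use of Lemmas 5 and 6, gives models with $\kappa=D-j/2$ for every $j\ge0$. But (M3) and (M4) with $k=1$ and $t=x=s=\frac12$ force $\kappa\ge1$. Chains therefore have unbounded slack.

Now let a vertex $k$ have two ancestors, and choose $j\to k$. Some vertex $i\notin\{j,k\}$ has an arrow to $k$ or to $j$. Thus $G$ contains a collider or a chain on three distinct vertices. Give these vertices the corresponding bounds, and give all others the bound one. The three-feature space is an isometric slice, so $c(G)=\infty$ by Lemma 1(a) and either Lemma 3 or the preceding paragraph.

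**Sufficiency** If every vertex has at most one ancestor, each component of $G$ is a single vertex, a two-cycle, or a star directed away from its center. The metric $d_L$ is the sum of the component metrics, so we may embed these separately.

A single vertex gives an interval. For two features, take a finite set and nearly optimal paths between all its pairs. These paths lie in a finite rectangular grid. Weighted by segment costs, this planar graph approximates $d_L$ on the finite set. The set therefore embeds with distortion arbitrarily close to $C_{\rm pl}$.

For a star with center 1, let $d_i$ be the two-feature distance between $(x_1,x_i)$ and $(x_1',x_i')$. Projecting paths gives $d_i\le d_L$. Conversely, move $x_1$ to $x_1'$ at cost $a\le\min_id_i$. Then change each $x_i$ in turn along a path that returns to $x_1'$, at infimal cost at most $a+d_i$. Hence
$$\Delta^{-1}\sum_id_i\le d_L\le3\sum_id_i .$$
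Concatenate the embeddings of the $d_i$ and apply Lemma 1(b). □

### B.3 Proofs of Lemmas

#### B.3.1 Proof of Lemma 1

(a) Suppose that $\Phi$ has slack $D$. Backbones approximating $\|\cdot-\Phi(\mathbf x')\|_1$ give the upper bound in (1). Predictors approximating $d_L(\cdot,\mathbf x')/D$ give the lower bound.

Conversely, (1) puts every predictor in $\mathcal F_L$. For $f\in\mathcal F_{L/D}$, the McShane extension
$$F(\mathbf w)=\min_{\mathbf x}\big(f(\mathbf x)+\|\mathbf w-\Phi(\mathbf x)\|_1\big)\tag{4}$$
is 1-Lipschitz and satisfies $F\circ\Phi=f$. Approximate it by backbones on a box containing $\Phi(\mathcal X)$.

(b) Fix a small $\epsilon>0$. Let $\gamma$ run periodically at unit speed around the boundary of $[0,\sigma]^2$. Then $\|\gamma(a)-\gamma(a')\|_1=|a-a'|$ whenever $|a-a'|\le\sigma$. Take positive Lipschitz approximations $\tilde L_i$ of $L_i$, and set $\Phi_1(\mathbf x)=(\tilde L_i(\mathbf x)\gamma(x_i))_i$. Uniformly over pairs with $\|\mathbf x-\mathbf x'\|_1\le\sigma$, as $\sigma\to0$,
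$$\|\Phi_1(\mathbf x)-\Phi_1(\mathbf x')\|_1=(1+o(1))\sum_i\tilde L_i(\mathbf x)|x_i-x_i'|.$$
The same formula with $L_i$ holds for $d_L$, because nearly optimal paths stay within $O(\sigma)$ of $\mathbf x$. For suitable $\tilde L$ and $\sigma$, the distances of $\Phi_1$ on these pairs thus lie between $(1-\epsilon)d_L$ and $(1+\epsilon)d_L$. Subdividing paths extends the upper bound to all pairs.

Next embed a fine grid as in (1), and interpolate multilinearly to obtain $\Phi_2$. On each cell, $\partial_i\Phi_2$ is a convex combination of difference quotients along edges in direction $i$. For small mesh, $\|\partial_i\Phi_2\|_1\le(1+\epsilon)L_i$, so distances are at most $(1+\epsilon)d_L$. Rounding to the grid shows that, for small mesh, they are at least $(1-\epsilon)d_L/D$ whenever $\|\mathbf x-\mathbf x'\|_1>\sigma$.

The distances of $(\Phi_1,D\Phi_2)$ lie between $(1-\epsilon)d_L$ and $(1+\epsilon)(D+1)d_L$. Rescale and let $\epsilon\to0$. □

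#### B.3.2 Proof of Lemma 2

By (3), $|u_k-t|\le r_k/2$. Every index $j$ with nonzero weight at step $k$ therefore has $|jr_k-t|\le3r_k/2$. Comparing intervals gives
$$m_i(t,4r_k)-m_i(t,8r_k)\le4r_k\alpha_{k,j,i}\le m_i(t,r_k)-m_i(t,16r_k).\tag{5}$$
The signs $\xi_{k,j}(\mathbf y)$ and $\xi_{k,j}(\mathbf y')$ differ with probability $\pi(\sum_i\alpha_{k,j,i}|y_i-y_i'|)$, where
$$\pi(a)=\frac{1-e^{-2a}}2,\qquad\frac a{1+2a}\le\pi(a)\le a.$$

**Upper bound** For fixed $\mathbf y$, each update is monotone, mean-preserving, and independent of the earlier ones. It therefore preserves expected absolute differences. In particular, changing only $t$ gives distance $|t-t'|$.

If only $y_i$ changes, the triangle inequality and (5) show that step $k$ increases the expected difference by at most
$$\tfrac14\big(m_i(t,r_k)-m_i(t,16r_k)\big)|y_i-y_i'|.$$
These terms sum to at most $(h_i(t)-m_i^*)|y_i-y_i'|$. Adding the coordinate $m_i^*y_i$ gives at most the segment cost. Now sum along paths.

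**Lower bound** For two arbitrary inputs, put $\Delta_k=u_k-u_k'$, $\delta=\mathbb E|\Delta_{n+1}|$, and
$$a_k=\sum_i\big(m_i(t,4r_k)-m_i(t,8r_k)\big)|y_i-y_i'|.$$
Condition on the steps before $k$, and choose $j$ whose weight at $u_k$ is at least $\frac12$. Its weight at $u_k'$ is at least $\frac12-|\Delta_k|/r_k$. Given the Poisson processes, $\Delta_{k+1}$ is $\Delta_k$ plus a linear combination of fair signs. If $w$ is the coefficient of $\sigma_{k,j}$, Jensen's inequality shows that the conditional mean of $|\Delta_{k+1}|$ is at least $\max\{|\Delta_k|,|w|\}$.

With probability at least $\pi(a_k/(4r_k))$, the two values of $\xi_{k,j}$ differ, and then $|w|\ge(r_k-|\Delta_k|)/2$. Thus $\mathbb E|\Delta_k|$ increases from $|t-t'|$ to $\delta$, and
$$\mathbb E|\Delta_{k+1}|-\mathbb E|\Delta_k|\ge\tfrac12\,\pi\!\left(\frac{a_k}{4r_k}\right)(r_k-3\delta)_+.\tag{6}$$
Let $l$ be the least index with $r_l\ge9\delta$, and put $S=\sum_{k\ge l}a_k$. Summing (6) gives
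$$\delta\ge\sum_{k\ge l}\frac{r_k}3\,\pi\!\left(\frac{a_k}{4r_k}\right)\ge\frac S{12+6S/r_l}.$$
Hence $S\le12\delta+\frac23S$, so $S\le36\delta$. If no such index exists, take $l=n$, for which $S=0$. In both cases $r_l\le18\delta+r_0$.

Sweep the interval $[t-4r_l,t+4r_l]\cap I$ and return to $t$, changing each $y_i$ where $h_i$ is smallest. Then move to $t'$. Since $S$ telescopes, this path gives
$$d_L\le16r_l+S+\sum_im_i^*|y_i-y_i'|+|t-t'|\le325\delta+\sum_im_i^*|y_i-y_i'|+16r_0.\qquad\square$$

#### B.3.3 Proof of Lemma 3

Suppose that all these specifications have $c(L)<D$. For $L=(1,1,g_K)$, Lemma 1 gives a cut-type metric between $d_L$ and $Dd_L$, of diameter at most $5D$. Pull it back through $\zeta_K$ and take a limit as $K\to\infty$. We obtain $\rho$ on $[0,1]^2\times\mathcal Z$ with three properties:

- It is at most $D\|x-x'\|_1$ on each sheet of fixed $z$.
- Steps $se_k$ have length zero over $E_{k-1}$.
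- The step $e_k$ has length at least $2^{-k}$ at the center of every dyadic square of side $2^{1-k}$.

For the last property, a path either moves $2^{-k-1}$ away from the center and returns, or costs at least one by $(*)$. These properties define a compact convex set, so we may take $\rho$ invariant.

By Kirchheim (1994, Theorem 2), the distance induced by a Lipschitz map on a Euclidean domain has the following form near almost every $x_0$: a seminorm of $x-x'$, plus $o(|x-x_0|+|x'-x_0|)$. Choose such an $x_0$ for the sheet $z=0$, and dyadic squares $Q_k\ni x_0$ of side $2^{1-k}$. Rescale $Q_k\times\{0,e_k\}$ by $2^k$ and take a limit. The result consists of two copies of $[-1,1]^2$ glued along their boundaries. Each carries a seminorm bounded by $D\|\cdot\|_1$, and their centers are at distance at least one.

Choose $\epsilon<1/(4D)$ with $1/\epsilon$ an integer. Let $p_0=(0,0)$, $p_1=(\epsilon,0)$, and $p_2=(0,\epsilon)$. Decompose the metric into cuts on both copies of these points together with the boundary points in $\epsilon\mathbb Z^2$. The cuts separating the two copies of $p_0$ have weight at least one. Those separating $p_0$ from $p_1$ or $p_2$ within a sheet have weight at most $4D\epsilon<1$. Some cut $f$ therefore separates the two copies of every $p_i$.

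If two boundary points have midpoint $p_i$, then $f$ separates them. Otherwise straightness in both sheets would give the copies of $p_i$ the same value. Using $p_0$ and $p_1$ gives
$$f(s,1)\ne f(-s,-1)\ne f(s+2\epsilon,1),$$
and iteration yields $f(-1,1)=f(1,1)$. Using $p_0$ and $p_2$ yields $f(1,-1)=f(1,1)$. But $(-1,1)$ and $(1,-1)$ have midpoint $p_0$, a contradiction. □

#### B.3.4 Proof of Lemma 4

For $K\ge1$ and a finite set $A\subset[0,1]$ containing 0, put
$$\tilde h(t)=\min_{a\in A}\big(h(a)+\Gamma|t-a|\big).$$
The chain $L=(1,\tilde h,g_K)$ has a cut-type metric between $d_L$ and $Dd_L$, of diameter at most $D(3+2h(0))$. Pull it back through $\zeta_K$ and take a limit as $A$ and $K$ increase.

Condition (M1) is immediate. Condition (M2) holds once $t\in A$, and (M3) with $\kappa=D$ follows from $(*)$.

Assume the hypotheses of (M4), with $K\ge k$. Then $\tilde h\ge2^ks$ on $[t-s/2,t+s/2]$. Indeed, points $a\in(t-s,t+s)$ have $h(a)\ge2^ks$, and the others contribute at least $\Gamma s/2$. Consider a path realizing the step $se_k$ at $(t,x)$.

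- If its first coordinate moves by $s/2$, going and returning costs at least $s$.
- If not, but its second coordinate moves by $2^{-k-1}$, going and returning costs at least $2\cdot2^{-k-1}\cdot2^ks=s$.
- Otherwise it stays at distance at least $2^{-k-1}$ from $B_{k-1}$, and costs at least $s$ by $(*)$.

The limit thus satisfies (M1)–(M4). The Markov–Kakutani theorem supplies an invariant one. □

#### B.3.5 Proof of Lemma 5

Fix a profile $h$, a nonempty finite set $A\subset(0,1)$, and $\eta\in(0,1)$. Put $R=\max_Ah$ and choose an integer $N>2D/\eta$. Let $\mathcal T_0=\{[0,1]\}$. Obtain $\mathcal T_{j+1}$ by cutting each $T\in\mathcal T_j$ into children at the points $\phi_T(A)$.

We define an auxiliary profile $h'$, starting with $h'(0)=h'(1)=1$. For $j=0,\dots,N$, let $H_j$ be the largest value assigned so far. Choose an integer $n_j\ge0$ with $|T|2^{n_j}\ge4DH_j/\eta$ for all $T\in\mathcal T_j$, and set
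$$h'(\phi_T(a))=|T|2^{n_j}h(a)\qquad(T\in\mathcal T_j,\ a\in A).$$
Finally, give all remaining points the largest value assigned. Let $\rho$ be an $(h',\kappa)$-model.

A *pair of stage $j$* consists of $T\in\mathcal T_j$ and a dyadic interval $X$ of length $2^{-n_j}$. Its zoomed profile equals $h$ on $A$, is at most one at the endpoints, and is at least $R$ elsewhere. The zoom therefore satisfies (M2) and (M4) for $h$ at every $t\in A\cup\{0,1\}$. For (M4), note that its hypothesis at $t\in A$ implies $2^ks\le R$.

Define the speed
$$v(T,x)=\frac{\rho((\min T,x,0),(\max T,x,0))}{|T|}\in[0,D].$$
For a pair of stage $j$, (M2) shows that $v(T,\cdot)$ varies on $X\cap B$ by at most $2DH_j2^{-n_j}/|T|\le\eta/2$.

Suppose that $j<N$ and that $v(T',x)>v(T,x)+\eta$ for some child $T'$ and some $x\in X\cap B$. Then a pair $(T',X')$ of stage $j+1$ with $x\in X'$ has
$$\inf_{X'\cap B}v(T',\cdot)\ge\inf_{X\cap B}v(T,\cdot)+\eta/2 .$$
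This cannot happen $N$ times in succession. Some pair therefore has $v(T',x)\le v(T,x)+\eta$ for all children $T'$ and all $x\in X\cap B$.

Average this inequality with weights $|T'|/|T|$. In the zoom, for every $(x,z)$, the consecutive distances along $A\cup\{0,1\}$ sum to at most the endpoint distance plus $\eta$. A limit of these zooms, as $A$ increases and $\eta\to0$, is a straight $(h,\kappa)$-model. □

#### B.3.6 Proof of Lemma 6

We first prove a statement about a single cut. We then build a model whose cuts satisfy its hypotheses, and finally zoom into a gap.

Fix integers $M\ge8D$ and $K\ge1$, and put $\eta=2^{-K}/(24D)$. Integers $m\ge\max\{3,K\}$ and $J\ge1$ will be chosen in Step 1. Put
$$b=2^m,\qquad k_j=mj+K,\qquad n=k_J+K.$$
Let $C\subset[0,1]$ be the Cantor set of numbers with a base-$b$ expansion avoiding the digit 1. Let $C_J\subset C$ consist of the numbers $\sum_{i\le J}a_ib^{-i}$ with digits $a_i\ne1$. For $t\in C_J$ and $j\in[J]$, the *block* $Q_j(t)\subset C_J$ consists of the points sharing the first $j-1$ digits of $t$.

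**Step 1. Persistence of a monotone cut** Let $f:C_J\times B_n\times\{0,\dots,M\}^n\to\{0,1\}$ satisfy two conditions:

- It changes value at most once along every line in the first variable, and along every line in the second.
- The value $f(t,x,w)$ does not depend on $w_k$ when $x\in B_{k-1}$.

For $x$ of level $k\ge1$, the *pattern* $P(t,x,w)\in\{0,1\}^{M+1}$ lists the values of $f$ as $w_k$ runs from 0 to $M$. It is *active* if it contains both values. Call $x$ *unstable* for $(j,t,w)$ if its level lies in $(k_j,k_j+K]$, the pattern $P(t,x,w)$ is active, and $P(t',x,w)\ne P(t,x,w)$ for some $t'\in Q_j(t)$.

*Claim. One can choose $m$ and $J$ so that, for every such $f$ and independent uniform $j,t,w$, the expected number of unstable points is at most $\eta$.*

For fixed $w$, let $\mathcal P_k$ partition $C_J$ according to the row $f(t,\cdot,w)|_{B_k}$. Its atoms are intervals of $C_J$, by monotonicity in $t$. The partition $\mathcal P_0$ has at most four atoms. The partition $\mathcal P_{k-1}$ and its rows do not depend on $w_k$.

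On an atom $I\in\mathcal P_{k-1}$, the row changes across at most one cell of $B_{k-1}$. Let $x_I$ be the midpoint of that cell, or any point of level $k$ if the row is constant. At every other point of level $k$, the value of $f$ equals the common value at its two neighbors. Thus only $x_I$ can have an active pattern. If $p$ is the fraction of $I$ on which $f(t,x_I,w)=1$, then $\mathcal P_k$ splits $I$ in proportions $p$ and $1-p$. Write $\theta_k=|2p-1|$ for the atom containing $t$.

Let $\beta=(b-1)^{1/m}\in(1,2)$, and let $\omega>0$. With $q_k$ the probability of the atom of $\mathcal P_k$ containing $t$, define
$$U_k=\big(\omega\beta^{-k}/q_k\big)^{1/2}.$$
Call that atom *small* if $U_k\ge1$ and *large* otherwise. The square root plays the same role as in Kakutani (1948). Since $\sqrt p+\sqrt{1-p}\le\sqrt2\,(1-\theta_k^2/8)$,
$$\mathbb E[U_k\mid w,I]=U_{k-1}\beta^{-1/2}\big(\sqrt p+\sqrt{1-p}\big)\le\sqrt{2/\beta}\;U_{k-1}\big(1-\theta_k^2/8\big).$$
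Jensen's inequality gives
$$\mathbb E[\log(1+U_k)\mid w,I]\le\log(1+U_{k-1})+\tfrac12\log\tfrac2\beta-\frac{\theta_k^2}8\cdot\frac{U_{k-1}}{1+U_{k-1}}.$$
Summing over $k$ and using $\mathbb EU_0\le2\sqrt\omega$, we obtain
$$\sum_{k=1}^n\mathbb E\big[\theta_k^2\,\mathbf 1\{U_{k-1}\ge1\}\big]\le\Lambda:=16\log(1+2\sqrt\omega)+8n\log\tfrac2\beta.\tag{7}$$

*Small atoms.* Fix all coordinates of $w$ except $w_k$, and suppose that $\mathcal P_{k-1}$ has at least three atoms. We show that the sets $\{t\in I:f(t,x_I,w)=1\}$ are nested as $w_k$ varies. This is clear if the row on $I$ is constant. Otherwise, only two monotone rows change across the cell of $x_I$. Some $t'\notin I$ therefore has the same value $a$ at both ends of that cell, so $f(t',x_I,w)=a$ for every $w_k$. By monotonicity in $t$, each set $\{t\in I:f(t,x_I,w)=a\}$ is empty or is a segment starting at the end of $I$ facing $t'$. These sets, and their complements, are nested.

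It follows that the fraction of $I$ with an active pattern is
$$\max_{w_k}p-\min_{w_k}p\le\tfrac12\sum_{w_k}\theta_k\le M\,\mathbb E_{w_k}\theta_k .$$
If instead $\mathcal P_{k-1}$ has at most two atoms, its small atoms have total probability at most $2\omega\beta^{1-k}$. Hence the probability that $t$ lies in a small atom and has an active pattern at level $k$ is at most
$$M\,\mathbb E\big[\theta_k\,\mathbf 1\{U_{k-1}\ge1\}\big]+2\omega\beta^{1-k}.\tag{8}$$

*Large atoms.* The partition $\mathcal P_{k-1}$ has at most $\beta^{k-1}/\omega$ large atoms. Each splits into at most $M+2$ intervals on which the pattern at $x_I$ does not vary with $t$. Instability requires that $Q_j(t)$ is not contained in the interval containing $t$. At most two blocks meet a given interval without being contained in it, and each block has probability $\beta^{-m(j-1)}$. For $k\le k_j+K$, the probability of instability at level $k$ in a large atom is therefore at most
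$$2(M+2)\,2^{m+2K}/\omega.\tag{9}$$

Since $m\ge K$, the $JK$ levels in the windows $(k_j,k_j+K]$ are distinct. Sum (8) and (9) over these levels, divide by $J$, and apply Cauchy–Schwarz with (7). The expected number of unstable points is at most
$$M\sqrt{\frac{K\Lambda}J}+\frac{2\omega\beta}{J(\beta-1)}+\frac{2K(M+2)2^{m+2K}}\omega .$$
As $J\to\infty$, the first term tends to $M\sqrt{8K\log(b/(b-1))}$ and the second tends to zero. Choosing $m$, then $\omega$, then $J$ sufficiently large proves the claim.

**Step 2. A model over the Cantor set** Let $h$ be the target profile. Put $h'=1$ on $C$. For the closure $T$ of each gap of $C$, put $h'(\phi_T(t))=2^Kh(t)$ for $0<t<1$. Take a straight $(h',\kappa)$-model. We will arrange that its lines in $x$ are also straight for every $t\in C$.

Let $\nu$ be the measure on $C$ given by independent uniform digits. Let $V_k(t)$ be the sum of consecutive distances along $\{t\}\times B_k\times\{0\}$. On $C$, these sums increase with $k$ to a limit $V_\infty\le D$.

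Choose $T$ uniformly among the $(b-1)^j$ intervals of length $b^{-j}$ retained in the construction of $C$. Choose $X$ uniformly among the dyadic intervals of the same length. By self-similarity of $h'$, the zoom is again a straight $(h',\kappa)$-model. Its sums $V^{T,X}_k$ satisfy
$$\mathbb E_{T,X}\int\big(V^{T,X}_\infty-V^{T,X}_0\big)\,d\nu=\int(V_\infty-V_{mj})\,d\nu\longrightarrow0\qquad(j\to\infty).$$
For each $j$, select a zoom whose integral is at most this mean, and let $\rho$ be a limit of these zooms. For fixed $k$, (M1) makes the functions $V_k^{T,X}$ uniformly Lipschitz, so their convergence is uniform. The limit thus has $\int(V_k-V_0)\,d\nu=0$. Since $\nu$ has support $C$, we get $V_k=V_0$ on $C$ for every $k$. Invariance extends this straightness to all $z$.

**Step 3. Selecting a gap** Decompose $\rho$ into cuts on the finite set
$$B_n\times B_n\times\Big\{\sum_{k\le n}w_k2^{-k}e_k:\ w\in\{0,\dots,M\}^n\Big\}.$$
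Each cut is monotone in $t$ on all of $B_n$. Its restriction to $t\in C_J\subset B_n$ satisfies the hypotheses of Step 1, by Step 2 and (M3).

A cut that is constant on the four corners $\{0,1\}^2\times\{0\}$ is constant wherever $x\in\{0,1\}$. It is then constant wherever $t\in C_J$, so it has no unstable points. The remaining cuts have total weight at most $3D$, by (M1) on two sides of the square and (M2) on the side $t=0$.

Let $W(x)$ be the total weight of the cuts for which $x$ is unstable. The claim gives $\mathbb E\sum_xW(x)\le3D\eta$. With probability at least $\frac12$, we have $t\in[1/b,1-1/b]$. Fix $(j,t,w)$ with this property and with $\sum_xW(x)\le6D\eta$.

Unstable points are interior to the dyadic intervals of length $2^{-k_j}$. One such interval $X$ therefore satisfies
$$\sum_{x\in X}W(x)\le6D\eta\,2^{-k_j}=\tfrac14\,2^{-k_j-K}.\tag{10}$$
Let $T$ be the closed gap of length $b^{-j}$ given by the first $j-1$ digits of $t$ followed by the digit 1. It lies between two points of $Q_j(t)$.

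**Step 4. Removing the oscillations** Take $x\in X$ of level $k\in(k_j,k_j+K]$, and put $s=2^{-k}$. For $u\in B_n$, define the excess
$$\mathcal E(u)=M\rho_k(u,x;s)-\rho_k(u,x;Ms).$$
By invariance, each cut contributes its weight times a number determined by its pattern at $(u,x,w)$. This number is the count of changes in the pattern, minus one if its endpoints differ. It lies in $[0,M]$ and vanishes for inactive patterns.

Since $h'\ge1$ and $s\le1/b$, condition (M4) gives $\rho_k(t,x;s)\ge s$. Since $h'(t)=1$, passing through $x+s\in B_{k-1}$ gives $\rho_k(t,x;Ms)\le2Ds$. Hence
$$\mathcal E(t)\ge(M-2D)s\ge\tfrac34Ms.$$
A cut that is active at $t$, and for which $x$ is not unstable, has the same pattern throughout $Q_j(t)$. By monotonicity it has that pattern throughout $T\cap B_n$. So (10) gives, for $u\in T\cap B_n$,
$$\mathcal E(u)\ge\mathcal E(t)-MW(x)\ge\tfrac12Ms .$$
Together with (M3), this yields
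$$\rho_k(u,x;Ms)\le(\kappa-\tfrac12)Ms.$$
In particular $\kappa\ge\frac12$. Round an arbitrary $u\in T$ to $T\cap B_n$ using (M1), and split an arbitrary step $\sigma$ into steps of length $Ms$ and a remainder. This gives
$$\rho_k(u,x;\sigma)\le(\kappa-\tfrac12)|\sigma|+(\kappa M+2D)2^{-k_j}.$$

Since $|T|/|X|=2^K$, the zoom $\rho^{T,X}$ is an $(h,\kappa)$-model. For all $t\in[0,1]$ and all $x$ of level $k\in[K]$, it satisfies
$$\rho^{T,X}_k(t,x;\sigma)\le(\kappa-\tfrac12)|\sigma|+(\kappa M+2D)2^{-K}.$$
The integer $M$ does not depend on $K$. A limit of these zooms as $K\to\infty$ is therefore an $(h,\kappa-\frac12)$-model. □

### B.4 Proof of Corollary 1

Choose $D_0>\sup_{\mathbf v}c(L(\cdot,\mathbf v))$ and $\epsilon>0$ with $(1+\epsilon)^2D_0\le D$. By compactness, there are points $\mathbf v_a$ and a finite continuous partition of unity $(\psi_a)$ such that $L(\cdot,\mathbf v)$ is within a factor $1+\epsilon$ of $L(\cdot,\mathbf v_a)$ whenever $\psi_a(\mathbf v)>0$. Let $\Phi_a$ enforce $L(\cdot,\mathbf v_a)$ with slack $D_0$, and set
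$$\Phi(\mathbf x,\mathbf v)=(1+\epsilon)^{-1}\big(\psi_a(\mathbf v)\Phi_a(\mathbf x)\big)_a .$$
For each fixed $\mathbf v$, this map satisfies (1), so every predictor satisfies the bounds. Formula (4), applied for each $\mathbf v$, gives a jointly continuous function that is 1-Lipschitz in $\mathbf w$ and recovers the target. Backbones approximate it uniformly on the product of the uncontrolled domain and a box containing the image of $\Phi$. □
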